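\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bx}{\operatorname{Box}}

\begin{document}

\title[Local ParRep for lattice systems]{A parallel replica method for locally metastable lattice systems, with speedup uniform in the volume}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The parallel replica method (ParRep) accelerates a Markov chain only while the whole system stays in one metastable set. Its speedup therefore disappears in large systems, where a transition is always under way somewhere. A local version of the method is given for Markov chains on a $d$-dimensional lattice with synchronous, finite range updates. Two assumptions are made, both uniform in the starting configuration: the chain mixes locally in time $\tau$ when transitions are suppressed, and after time $\tau$ each site makes a transition with probability at most $\eps$ per step. For fixed $K$ and $\eta$ and small $\eps$, it is proved that $N \le \eps^{\eta-1}\tau^{-d-1}$ replicas speed up long runs by a factor proportional to $N$, whatever the volume, if communication is not counted. On any $\eps^{-K}$ sites and for $\eps^{-K}$ steps, the joint law of all transitions and the means of time averages agree with those of direct simulation to within $\eps^K$. Reversibility, couplings and exact quasistationary sampling are not needed.
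\end{abstract}

\maketitle

\section{Introduction}

The subject of this article is the simulation of metastable Markov chains which describe large, spatially extended systems. Such a chain has many components. Each component spends a long time in one well and occasionally moves to another, at a rate which depends on its neighbors. The goal is to reproduce these transitions, and to compute long time averages, in much less wall clock time than direct simulation takes.

For small systems this is achieved by the parallel replica method, or ParRep. The method is due to Voter~\cite{voter}. It was analyzed by means of quasistationary distributions (QSDs) in~\cite{lebris,simpson} and adapted to Markov chains in~\cite{ALS}. Aristoff~\cite{aristoff} showed that it also computes equilibrium averages, provided the QSD is reached exactly. Extensions appear in~\cite{aristoff2,wang}, and~\cite{blassel} contains a recent overview. ParRep waits until the chain has stayed in one metastable set for a decorrelation time, and then divides the wait for the exit among $N$ replicas. Its appeal is its generality: the chain only has to be simulated, and to lose its memory inside each metastable set.

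The method has a well known size problem. A metastable set prescribes the well of every component, so its exit rate is proportional to the volume. If each of $|V|$ independent sites makes a transition with probability $\eps$ per step, then $\tau$ steps pass without a transition with probability $(1-\eps)^{|V|\tau}$. Once $|V|$ is much larger than $1/(\eps\tau)$, the decorrelation step almost never ends, although every part of the system is as metastable as before. Yet large volumes are the natural setting for the bulk averages which motivate~\cite{aristoff}.

Several remedies have been proposed. The closest to this article is the sublattice parallel replica dynamics of Mart\'inez, Uberuaga and Voter~\cite{martinez}, which runs ParRep in subdomains, following the synchronous sublattice scheme of~\cite{shim}. Other accelerated methods have been localized in~\cite{kim,shim2}. These methods make approximations in order to separate one region from another, and no bound on the resulting error in the law of the transitions seems to be known. Trajectory splicing~\cite{perez} goes beyond ParRep when states are revisited, but its states are still states of the whole system. Parallel kinetic Monte Carlo~\cite{korniss} needs the transition rates as input. Exact parallel simulation by fixed point iteration on the microscopic trajectory~\cite{liu} needs access to the update probabilities and a bound on their sensitivity.

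Here it is proved that the size problem can be removed, for lattice chains with synchronous finite range updates, while using the chain only as a simulator. The assumptions are local versions of the two features which define metastability: fast mixing inside wells, and rare exits from wells. Both are required uniformly in the starting configuration. Under these assumptions, an algorithm called local ParRep has speedup proportional to $N$ almost up to $N = 1/(\eps\tau^{d+1})$. Thus the volume $|V|$ in the usual limit $1/(\eps\tau|V|)$ is replaced by roughly $\tau^d$. The error can be made smaller than any fixed power of $\eps$, over times and observation regions as large as any fixed power of $1/\eps$. The system itself may be arbitrarily large. In particular, correlated transitions and collisions between unrelated transitions are reproduced to every order in $\eps$. The constants are very large, so the result establishes what is possible and is not yet a practical recipe.

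The main idea is to replace the decorrelation time by a decorrelation \emph{surface}. There is no instant at which the whole system is quiet, but there are surfaces in space-time which bend around all the transitions. Near such a surface the positions inside the wells can be discarded and sampled afresh. The main difficulty is to justify this, since the correct law is conditioned on the presence or absence of transitions throughout the entire past of a large system.

Several tools are borrowed. Advancing a causal surface by local moves is known as tent pitching in the numerical analysis of hyperbolic equations~\cite{ungor}. The iteration in the Parallel Step is the synchronous relaxation of~\cite{eick}. The conditioning is handled with duplicate variables~\cite{ginibre}, in the way they are used in cluster expansions~\cite{glimm}. Sorting sparse defects by scale goes back to~\cite{gacs}, and the examples use disagreement percolation~\cite{berg}.

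Section~\ref{sec:notation} gives the setting and the two assumptions. Section~\ref{sec:alg} presents the algorithm and the main result, Theorem~\ref{main}. In Section~\ref{sec:examples} the assumptions are verified for two families of models, and Section~\ref{sec:conclude} discusses what remains open. Theorem~\ref{main} is proved in the Appendix.

\section{Notation and local metastability}\label{sec:notation}

Let $V \subset \ZZ^d$ be a finite set of \emph{sites}, and let $E$ be a standard Borel space. A measurable map $\ell$ from $E$ onto a countable set ${\mathcal L}$ assigns a \emph{label} to each value, to be thought of as the name of its well. One representative value is fixed for each label. It may be chosen arbitrarily.

Distances in space and in space-time are measured in the maximum norm $|\cdot|$. The ball of radius $r$ about $v \in \ZZ^d$ is $B(v,r)$, and the ball of radius $r$ about a space-time point $z = (v,t)$ is $\Bx(z,r)$. Whenever a statement concerns the chain, only sites in $V$ and times $t \ge 0$ are meant. For probability measures, $\|\mu-\mu'\| = \sup_F|\mu(F)-\mu'(F)|$.

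The Markov chain $(X_t)_{t \ge 0}$ has state space $E^V$, and its law from $x$ is $\PP_x$. Given $X_{t-1}$, the values $X_t(v)$ are independent, and the law of $X_t(v)$ depends only on $v$ and on the values of $X_{t-1}$ in $B(v,1)$. Any finite range can be reduced to this case by grouping sites into blocks. One may write
\begin{equation}\label{update}
X_t(v) = F_v\left(X_{t-1}|_{B(v,1)},\,\omega_{v,t}\right),
\end{equation}
where the \emph{noise} variables $\omega_{v,t}$ are iid. Nothing is assumed about the maps $F_v$ beyond measurability. The \emph{ancestors} of $(v,t)$ are the points $(u,s)$ with $|u-v| \le t-s$. Only these can influence $X_t(v)$.

\begin{definition}
There is a \emph{jump} at $(v,t)$ if $\ell(X_t(v)) \ne \ell(X_{t-1}(v))$. The chain \emph{confined on} a set of points $U$ follows~\eqref{update}, except that an update at a point of $U$ which would change the label is discarded, and the site keeps its old value. This is called a \emph{rejection}. The \emph{confined chain} is the chain confined on all points, and its law from $x$ is $\QQ_x$.
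\end{definition}

The metastable sets of ordinary ParRep are obtained by fixing all the labels. The confined chain never leaves the set in which it starts. The two assumptions involve an integer $\tau \ge 1$ and a number $\eps > 0$.

\begin{assumption}\label{mix}
If $x,y \in E^V$ have the same labels, then for all $A \subset V$ and $t \ge 0$,
\begin{equation*}
\left\|\QQ_x(X_t|_A \in \cdot) - \QQ_y(X_t|_A \in \cdot)\right\| \le |A|\,2^{-\lfloor t/\tau\rfloor}.
\end{equation*}
\end{assumption}

\begin{assumption}\label{rare}
For all $x \in E^V$ and $v \in V$,
\begin{equation*}
\PP_x\left(\text{there is a jump at }(v,\tau)\right) \le \eps.
\end{equation*}
\end{assumption}

Assumption~\ref{mix} concerns only laws. Two trajectories driven by the same noise need not approach one another. Assumption~\ref{rare} says that the system settles within time $\tau$; by the Markov property, its bound holds at all later times too. It does not bound the probability of a jump in the first step. So a site on top of a barrier may recross it, one jump may trigger others, and some patterns of labels may be unstable. Nothing is assumed about the long time behavior of the labels.

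\section{The local ParRep algorithm}\label{sec:alg}

The inputs are the initial state $X_0$, a final time $T$, the number of replicas $N$, a measurable function $f:E \to [0,1]$, the bounds $\tau$ and $\eps$, and two numbers $K \ge 1$ and $\eta \in (0,1)$. Set
\begin{equation*}
\delta = \eps^{K(d+5)}, \qquad q = \lceil 2\log_2(1/\delta)\rceil, \qquad \theta = q\tau, \qquad b = 2q\theta.
\end{equation*}
The length $b$, of order $\tau\log^2(1/\eps)$, plays the part of the decorrelation time. Let $m$ be the smallest even integer with $m \ge 4K(d+5)/\eta$, and set
\begin{align*}
&\Lambda = 7\cdot 12^{m+1}, \qquad H_j = (4m\Lambda)^{m+1-j}\,b \quad (0 \le j \le m+1),\\
&\rho = 2\Lambda H_0, \qquad t_* = \Lambda H_0 + b.
\end{align*}
The lengths $H_j$, $\rho$ and $t_*$ are multiples of $b$, by factors which depend only on $d$, $K$ and $\eta$.

The work is divided among \emph{nodes}. These are the points $z = (v,t)$ where $v \in b\ZZ^d$ is within distance $b$ of $V$, and $t \in \{2b,3b,\ldots\}$ satisfies $t < T+2b$. Nodes with the same $t$ form a \emph{row}. The \emph{color} of a node is $v/b$, reduced modulo $\rho/b+1$ in each coordinate. Nodes are ordered by row, then by color, then arbitrarily. This order is written $\prec$.

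The \emph{tent} of height $r$ over $z = (v,t)$ is
\begin{equation*}
\Delta(z,r) = \left\{(u,s) \in \ZZ^d\times\ZZ \,:\, s + |u-v|/2 \le t + r\right\}.
\end{equation*}
Each node $z$ produces a \emph{record}, consisting of a height $r_z \ge 0$ and a list of jumps with their new labels. The record is \emph{blank} if $r_z = 0$ and the list is empty. The region completed before $z$ is
\begin{equation*}
W_z = \{(u,s)\,:\,s \le b\} \cup \bigcup_{z' \prec z}\Delta(z',r_{z'}).
\end{equation*}
Labels up to time $b$ are obtained by direct simulation. The \emph{recorded label} at a later point $(u,s)$ is the new label of the last listed jump at $u$ up to time $s$, with ties broken by $\prec$. If there is no such jump, it is the label at time $b$.

\begin{algorithm}[Local step]\label{local}
Given a node $z = (v,t)$ with $t > t_*$, and records for the earlier nodes, do the following.
\begin{itemize}
\item {\bf\em Choice of scale.}

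\noindent Find the smallest $j \in \{0,\ldots,m\}$ such that no listed jump lies in $\Bx(z,\Lambda H_j)$. If there is none, or if $z \in W_z$, return a blank record. Otherwise set $H = H_j$, and let $\sigma$ be the recorded labels at time $t-\Lambda H-1$.
\vskip5pt
\item {\bf\em Dephasing Step.}

\noindent Start a replica at time $t-\Lambda H-1$ from the representatives of $\sigma$. Evolve it, confined on $W_z$, until time $t+H$, updating only the sites in $B(v,\Lambda H)$. Accept it if it has no rejection in $\Bx(z,\Lambda H/12)$. Make $m$ independent attempts and keep the first one accepted. If none is accepted, return a blank record.
\vskip5pt
\item {\bf\em Decorrelation Step.}

\noindent With $w = H/(2m)$, define the layers
\begin{align*}
L_0 &= \Delta(z,0)\setminus W_z,\\
L_i &= \Delta(z,iw)\setminus\left(\Delta(z,(i-1)w)\cup W_z\right), \qquad 1 \le i \le 2m.
\end{align*}
Let $i$ be the first index such that the replica has no jump in $L_i$, or $i = 2m$ if there is none. Return $r_z = iw$ and the jumps of the replica in $L_0\cup\ldots\cup L_i$. Report the values of $f$ along the replica at the points of these layers.
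\end{itemize}
\end{algorithm}

\begin{algorithm}[Local ParRep]\label{global}
Give each node its own independent random numbers, to be reused whenever its local step is repeated.
\begin{itemize}
\item {\bf\em Initial Step.}

\noindent Simulate $(X_t)$ directly until time $t_*+H_0$, and report the values of $f$ up to time $b$. At each node with $t \le t_*$, in order, apply the Decorrelation Step with $H = H_0$ to this trajectory.
\vskip5pt
\item {\bf\em Parallel Step.}

\noindent Take the next $N$ rows, or all remaining rows if there are fewer. Give their nodes blank records, and perform $m$ \emph{sweeps}. In a sweep, all these nodes run Algorithm~\ref{local} simultaneously, using the records as they stood before the sweep. Keep the records and reported values of the last sweep. Repeat the Parallel Step until no rows remain.
\end{itemize}
\end{algorithm}

The output consists of the recorded labels $\hat\ell_t(v)$ and, for nonempty $A \subset V$, the estimate $\hat f_A$. This is the sum of the values reported at points of $A\times[1,T]$, divided by $|A|T$. It should be compared with
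\begin{equation*}
f_A = \frac{1}{|A|T}\sum_{v \in A}\sum_{t=1}^T f(X_t(v)).
\end{equation*}

Wall clock time is counted as in~\cite{aristoff}: only simulation takes time, while communication and the handling of records are free. One processor updates one site in one unit of time. Direct simulation with one processor per site thus takes time $T$. Algorithm~\ref{global} is given $N$ processors per site, enough for $N$ replicas of the system.

\begin{theorem}\label{main}
Fix $d$, $K$ and $\eta$. There are $C < \infty$ and $\eps_0 > 0$, depending on nothing else, with the following property. Let $V \subset \ZZ^d$ be any finite set, and let Assumptions~\ref{mix} and~\ref{rare} hold with $\eps \le \eps_0$. Let $N$ and $T$ be positive integers with
\begin{equation}\label{range}
N\tau^{d+1} \le \eps^{\eta-1}, \qquad T \le \eps^{-K}.
\end{equation}
Then for any law of $X_0$, and any nonempty $A \subset V$ with $|A| \le \eps^{-K}$:
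\begin{itemize}
\item[(i)] The wall clock time of Algorithm~\ref{global} is at most $C(T/N+b)$.
\item[(ii)] The laws of $(\hat\ell_t(v))_{v \in A,\,0 \le t \le T}$ and $(\ell(X_t(v)))_{v \in A,\,0 \le t \le T}$ are within $\eps^K$ in total variation.
\item[(iii)] $|\EE\hat f_A - \EE f_A| \le \eps^K$, and for every real number $a$,
\begin{equation*}
\|\hat f_A - a\|_{L^2} \le \|f_A - a\|_{L^2} + C\left(\sqrt{\frac{b^{d+1}}{|A|T}} + \frac{b}{T}\right) + \eps^K.
\end{equation*}
\end{itemize}
\end{theorem}

For $T \ge Nb$, the speedup is at least $N/(2C)$. If $|V| \le \eps^{-K}$, one may take $A = V$. The role of each step is as follows.

\begin{itemize}
\item {\bf The Decorrelation Step.} Ordinary ParRep advances time until the last stretch of the trajectory is free of jumps. Here a tent is raised until its last layer is free of jumps. Each jump is then buried, together with any jumps it triggers, under a quiet layer. Usually $L_0$ has no jump, and the record is blank. Tents contain the ancestors of all their points, so the algorithm never conditions on the future of a point it has yet to simulate.
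\vskip5pt
\item {\bf The Dephasing Step.} Only labels are passed between nodes. This step regenerates the actual values near the top of $W_z$, conditioned on the absence of jumps nearby. It takes the place of sampling from the QSD. The scale is chosen so that the replica never meets an earlier jump, which it could not reproduce at reasonable cost. Near earlier jumps the scale shrinks, but Lemma~\ref{scale} shows that $m+1$ scales almost always suffice.
\vskip5pt
\item {\bf The Parallel Step.} The $N$ replicas work on $N$ different time intervals, guessing at first that nothing happens. A jump corrects the guess only for later nodes which are nearby in space. Most of these nodes return a blank record again, so the correction rarely spreads. All regions make their corrections in the same sweeps, which is why the volume does not enter the wall clock time.
\vskip5pt
\item {\bf Other remarks.} To estimate an equilibrium average, take $a$ in (iii) to be the mean of $|A|^{-1}\sum_{v \in A}f(x(v))$ under the equilibrium measure. The error is then at most that of a direct simulation of length $T$, plus the terms shown. For small $\eps$, the square root term is much smaller than $(\eps|A|T)^{-1/2}$, the usual statistical error of an average over $\eps|A|T$ transitions.

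The power of $\eps$ in the bound on $N$ is optimal up to $\eta$. Take one site with $E = {\mathcal L} = \{1,\ldots,M\}$. Let the chain move from $x$ to $\pi(x)$ with probability $\eps$ and otherwise stay, where $\pi$ is an unknown, uniformly random cyclic permutation. Both assumptions hold with $\tau = 1$. In wall clock time $n$, a method which sees the chain only through simulated updates finds at most the first $n$ successors of $X_0$, apart from guesses whose chance of success vanishes as $M \to \infty$. The chain visits about $\eps T$ successors, so the speedup is at most of order $1/\eps$.
\end{itemize}

\section{Examples}\label{sec:examples}

\subsection{Example 1: Arbitrary barriers with weak interactions}

Place a copy of any metastable chain at each site, and let neighbors perturb its transition probabilities. The barriers may be entropic or energetic. Write $p_v(x,\cdot)$ for the law of $X_1(v)$ under $\PP_x$.

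\begin{proposition}
Let $P$ be a Markov kernel on $E$ which, as a system with one site, satisfies Assumptions~\ref{mix} and~\ref{rare} with parameters $\tau_1$ and $\eps_1$. Suppose that for all $x$ and $v$,
\begin{equation*}
(1-\gamma)P(x(v),\cdot) \le p_v(x,\cdot) \le (1+\gamma)P(x(v),\cdot),
\end{equation*}
where $\beta := 3^d\gamma\tau_1 \le 1/12$. Then for every $V$ both assumptions hold with $\tau = 2\tau_1$ and $\eps = 2\eps_1$.
\end{proposition}

\begin{proof}
The law of the path of one site over $\tau_1$ steps is at most $(1+\gamma)^{\tau_1} \le 2$ times its law under $P$. This gives Assumption~\ref{rare}.

By the lower bound, updates can be marked independently with probability $\gamma$, in such a way that unmarked updates use $P$ and read no neighbors. Couple two confined chains with the same labels over $\tau_1$ steps, using the same marks. A site $v$ with no mark in $B(v,1)$ evolves in isolation. Couple it optimally, so that a disagreement survives with probability at most $1/2$. Use the same noise at all other sites. Such a site $v$ can disagree at the end only if there is a path of distinct neighboring sites $v = v_0,\ldots,v_k$, where $v_k$ disagreed at the start and each of $v_0,\ldots,v_{k-1}$ carries a mark. So the largest probability of disagreement at a site is multiplied by at most
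\begin{equation*}
\frac12 + \beta + \sum_{k \ge 1}\beta^k < 2^{-1/2}.
\end{equation*}
Iterating gives Assumption~\ref{mix}.
\end{proof}

\subsection{Example 2: Energetic barriers with strong interactions}

Let $E = {\mathcal L}\times\{0,\ldots,n\}$, where the second coordinate is the height in the well and $n \ge 1$. Each update is independently \emph{excited} with probability $\gamma$. An update which is not excited keeps the label and lowers the height by one, unless it is already zero. An excited update follows an arbitrary rule, which may depend on the labels and heights of the neighbors. The only restrictions are that the height rises by at most one, and that the label can change only from height $n$. Neighbors can thus change transition rates by exponentially large factors, or block transitions altogether.

\begin{proposition}
There is $\gamma_d > 0$ such that for $0 < \gamma \le \gamma_d$, and for all $n$ and $V$, Assumptions~\ref{mix} and~\ref{rare} hold with $\tau = \lceil n\log_2(1/\gamma)\rceil$ and $\eps = 2(4\gamma)^n$.
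\end{proposition}

\begin{proof}
Take $\gamma_d \le 1/16$. Let $h_t(v)$ start at $n$, rise by one at excited updates, and otherwise fall by one unless it is zero. It dominates the height at $v$, with or without confinement. For a step $\zeta$ equal to $1$ with probability $\gamma$ and to $-1$ otherwise, $\EE(4\gamma)^{-\zeta} \le 1/2$. If $h_t(v) \ge n$, then either all $t$ steps have nonnegative sum, or the last $s$ steps have sum at least $n$ for some $s \ge 1$. Markov's inequality gives $\PP(h_t(v) \ge n) \le 2^{-t}+(4\gamma)^n$. Taking $t = \tau-1$ proves Assumption~\ref{rare}.

Run two confined chains with the same labels and noise until time $t \ge \tau$, and note that $\tau \ge 4n$. They agree wherever $h = 0$. Call a maximal interval in $[0,t]$ on which $h$ is positive at a given site an excursion. At least a quarter of the points of an excursion are excited, unless it starts at time $0$ and has fewer than $2n$ points. In an excursion which does not start at time $0$, the first disagreement is preceded, one step earlier, by a disagreement at a neighbor. So a disagreement at $(v,t)$ leads back through distinct excursions to one starting at time $0$. Discard this last excursion if it has fewer than $2n$ points. What remains is a connected set containing $(v,t)$, with $k \ge t-2n$ points, at least a quarter of them excited. There are at most $c_d^k$ connected sets of size $k$ containing a given point. For small $\gamma_d$, the probability of disagreement is therefore at most
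\begin{equation*}
\sum_{k \ge t-2n}(2c_d\gamma^{1/4})^k \le 2^{-(t-2n)} \le 2^{-t/\tau}. \qedhere
\end{equation*}
\end{proof}

For fixed $\gamma$ and large $n$, Theorem~\ref{main} gives a speedup exponential in the barrier height $n$, in every volume.

\section{Conclusion}\label{sec:conclude}

For lattice chains satisfying Assumptions~\ref{mix} and~\ref{rare}, the speedup available from replicas is governed by the transition rate per site, and does not deteriorate with the volume. The error can be made smaller than any fixed power of that rate, at the price of a constant factor in the cost.

Three limitations remain. First, the constants have not been optimized, and no numerical tests are reported. Second, the assumptions with $\tau$ independent of the volume exclude slowly relaxing long waves, as well as fronts which sweep through the system once nucleated. Third, the time horizon is an arbitrary but fixed power of $1/\eps$. Equilibrium averages are obtained when direct simulation would obtain them in such a time, and no claim is made about the limit $T \to \infty$ with the other parameters fixed.

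\section*{Appendix}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

The proof of Theorem~\ref{main} compares three sets of records. The first is read off from a true trajectory. The second is produced by running the local steps one at a time. The third is the output of Algorithm~\ref{global}. Lemmas~\ref{scale}--\ref{key} compare the first two, and Lemma~\ref{sweeps} compares the last two.

\subsection{Preliminary facts}

The hypotheses of Theorem~\ref{main} are in force from now on. The letter $C$ denotes constants depending only on $d$, $K$ and $\eta$. Put $p = \eps^{\eta/2}$, so that $p^{m/2} \le \delta$. By~\eqref{range}, $Nb^{d+1}\eps \le C\eps^\eta\log^{2d+2}(1/\eps)$. So $\eps_0$ can be chosen such that $4\delta \le p \le 1/2$ and
\begin{equation}\label{small}
CNb^{d+1}\eps \le p
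\end{equation}
for each of the finitely many constants $C$ for which this is used. In particular, the balls of radius $Cb$ below contain at most $1/\delta$ sites. Since $2^{-q} \le \delta^2$ and only ancestors matter, Assumption~\ref{mix} gives
\begin{equation}\label{forget}
\left\|\QQ_x(X_s|_U \in \cdot) - \QQ_y(X_s|_U \in \cdot)\right\| \le \delta
\end{equation}
whenever $|U| \le 1/\delta$, $s \ge \theta$, and $x,y$ have the same labels within distance $s$ of $U$.

The following hold for a node $z = (v,t)$, whatever the earlier records are.
\begin{itemize}
\item[(G1)] Each tent, and hence $W_z$, contains the ancestors of its points.
\item[(G2)] $W_z$ contains all $(u,s)$ with $u \in V$ and $s \le t-2b$. Consequently, the points of $\Delta(z,r)\setminus W_z$ over $V$ lie in $\Bx(z,2r+4b)$.
\item[(G3)] If $z \notin W_z$, then $s-t < |u-v|/2$ for all $(u,s) \in W_z$.
\end{itemize}
Facts (G1) and (G3) follow from the triangle inequality. Fact (G2) is clear in the first row. In later rows, use a node of the previous row within spatial distance $b/2$ of $u$. The same argument shows that the tents of the last row cover $V\times[0,T]$.

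By (G2), a node working at scale $H$ lists jumps and reports values only in $\Bx(z,6H)$. Also, the tent of an earlier node $(v',t')$ rises above time $t-2b$ only within distance $6H_0$ of $v'$. Hence:
\begin{itemize}
\item[(G4)] The local step at $z$ depends only on its own random numbers, the labels at time $b$, and the records of earlier nodes $(v',t')$ with $|v'-v| \le \rho$.
\end{itemize}

\subsection{Exploring a trajectory}

Any trajectory on $V$ determines records by the following \emph{exploration}. Visit the nodes in order. If $z \in W_z$, its record is blank. Otherwise apply the Decorrelation Step to the trajectory itself, with $H = H_j$. Here the \emph{index} $j$ is $0$ if $t \le t_*$, and is chosen as in Algorithm~\ref{local} if $t > t_*$. If no choice is possible, $z$ is called \emph{stuck} and $j = m$ is used.

The \emph{past} of $z$ consists of the labels up to time $b$ and the records of all nodes before $z$. It takes countably many values. It determines $W_z$ and the labels of the trajectory on $W_z$. Each node examines only layers which it then adds to the completed region. So, by induction over the nodes:
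\begin{itemize}
\item[(G5)] Let $h$ be a possible past of $z$, with completed region $W$. A trajectory has past $h$ if and only if its labels on $W$ are those recorded in $h$.
\end{itemize}

\begin{lemma}\label{scale}
In the exploration of $(X_t)$, each node is stuck with probability at most $\delta$.
\end{lemma}

\begin{proof}
Call a set of points \emph{separated} if their times exceed $b$ and their mutual distances are at least $2\tau$. The probability of jumps at $k$ given separated points is at most $\eps^k$. To see this, let $(u,s)$ be a latest one, and condition on $X_0$ and on all noise outside $B(u,\tau-1)\times(s-\tau,s]$. This determines $X_{s-\tau}$ and whether the other points are jumps. Assumption~\ref{rare} bounds the conditional probability of a jump at $(u,s)$ by $\eps$, and the claim follows by induction.

Fix a node $z$. The probability that $\Bx(z,(m+1)\rho)$ contains $m$ separated jumps is at most $(Cb^{d+1}\eps)^m \le \delta$. Suppose it does not contain them. It will be shown that $z$ is not stuck.

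Consider a node $z' = (v',t')$ of index $j$, within distance $m\rho$ of $z$, and let $w = H_j/(2m)$. The function $(u,s)\mapsto s+|u-v'|/2$ is $3/2$-Lipschitz. Points in different even layers are thus more than $2w/3 \ge 2\tau$ apart. It follows that $z'$ finds a layer without jumps. By the Lipschitz bound again, and since $w/2 = \Lambda H_{j+1}$,
\begin{equation}\label{collar}
\Bx(y,\Lambda H_{j+1}) \subset \Delta(z',r_{z'}) \quad\text{for every jump $y$ listed by $z'$.}
\end{equation}

Assume $z$ is stuck, and put $z_0 = z$ and $j_0 = m+1$. Given $z_i$ and $j_i \ge 1$ with $i < m$, the choice of scale shows that some jump $y_{i+1} \in \Bx(z_i,\Lambda H_{j_i-1})$ was listed by a node $z_{i+1} \prec z_i$. Then $|z_{i+1}-z_i| \le \rho$. Let $j_{i+1}$ be the index of $z_{i+1}$. Since $z_i \notin W_{z_i}$, \eqref{collar} forces $H_{j_{i+1}+1} < H_{j_i-1}$, that is, $j_{i+1} \ge j_i-1$. So the construction continues and yields $y_1,\ldots,y_m$.

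For $i < i'$, the jump $y_i$ lies outside $W_{z_i}$, while $\Bx(y_{i'},\Lambda b) \subset W_{z_i}$ by~\eqref{collar}. These $m$ jumps are therefore separated, a contradiction.
\end{proof}

\subsection{Stable labels}

For some labels the confined chain may have frequent rejections. The next lemma shows that such labels cannot persist in the true chain.

\begin{lemma}\label{stable}
Let $b < R \le \Lambda H_0$, and let $S$ be the set of configurations with prescribed labels on $B(v,5R)$. Suppose that for some $x \in S$,
\begin{equation}\label{persist}
\PP_x\left(\text{no jump in }B(v,5R)\times[1,b]\right) > \delta.
\end{equation}
Then for every $y \in S$,
\begin{equation*}
\QQ_y\left(\text{some rejection in }B(v,R)\times[R,3R]\right) \le p/2.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\alpha(y)$ be the $\QQ_y$-probability of no rejection in $B(v,4R)\times(\theta,2\theta]$. By~\eqref{forget} with $s = \theta$ and $U = B(v,4R+\theta)$, the function $\alpha$ varies by at most $\delta$ on $S$.

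Suppose $\alpha < 1/2$ somewhere on $S$. Then $\alpha \le 2/3$ on all of $S$. If the true chain has no jump in $B(v,5R)\times[1,2\theta]$, then the confined chain with the same start and noise has no rejection in $B(v,4R)\times(\theta,2\theta]$. From any point of $S$, the first event thus has probability at most $2/3$. Using the Markov property $q$ times, the probability in~\eqref{persist} is at most $(2/3)^q \le \delta$. This contradiction shows that $\alpha \ge 1/2$ on $S$.

Now run the confined chain from $y \in S$. Except with probability $2^{-q} \le \delta$, one of the slabs
\begin{equation*}
B(v,4R)\times((2i-1)\theta,\,2i\theta], \qquad 1 \le i \le q,
\end{equation*}
has no rejection. Call a rejection at $(u,s)$, with $s \ge \tau$, \emph{primary} if none of its ancestors at times $s-\tau+1,\ldots,s-1$ is a rejection. In that case the true chain, started from the configuration at time $s-\tau$ with the same noise, jumps at $(u,s)$. By Assumption~\ref{rare}, a given point is a primary rejection with probability at most $\eps$.

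Suppose one slab is free of rejections and there is a rejection in $B(v,R)\times[R,3R]$. Its ancestors, including itself, lie over $B(v,4R)$. Among those which are rejections and come after the slab, choose an earliest one. It is primary, because $\theta \ge \tau$. So the probability in question is at most $\delta + 3R(8R+1)^d\eps$, which is at most $p/2$ by~\eqref{small}.
\end{proof}

\subsection{Consistency of the local step}

The \emph{contribution} of a node is the sum of the values it reports at points of $A\times[1,T]$. Fix a node $z = (v,t)$ with $t > t_*$. In the exploration of $(X_t)$, let $\Pi_z$ be its past, $Y_z$ its record and $S_z$ its contribution. Let $O_z$ consist of $\Pi_z$ and the values of $X$ on $W_z\setminus\Bx(z,\Lambda H_0)$. Finally, let $\kappa_z(h,\cdot)$ be the joint law of the record and contribution returned by Algorithm~\ref{local} from the past $h$.

\begin{lemma}\label{key}
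For every measurable function $\phi$ with values in $[0,1]$,
\begin{equation*}
\left|\EE\,\phi(O_z,Y_z,S_z) - \EE\int\phi(O_z,y,s)\,\kappa_z(\Pi_z,dy\,ds)\right| \le C\delta.
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Step 1: Reduction to boundary values.} If $z \in W_z$, both procedures give a blank record and no contribution. By Lemma~\ref{scale}, pasts for which $z$ is stuck have total probability at most $\delta$. Any other past $h$ determines $W = W_z$, a scale $H$ and labels $\sigma$. Set
\begin{equation*}
R_k = 7\cdot 12^kH, \qquad D_k = W\cap\Bx(z,R_k)\cap(V\times\ZZ), \qquad 0 \le k \le m+1.
\end{equation*}
Then $R_{m+1} = \Lambda H$. So $h$ has no jump in $D_{m+1}$, and an attempt is accepted exactly when it has no rejection in $D_m$.

Call $h$ \emph{good} if $\sigma$ satisfies the hypothesis of Lemma~\ref{stable} with $R = R_m$. It then does so with $R = R_k$ for every $k \le m$. If $\Pi_z$ is not good, then for one of the $m+1$ scales, the labels of $X$ at time $t-\Lambda H-1$ fail this hypothesis, and yet $X$ has no jump in $B(v,5R_m)$ during the next $b$ steps. Here (G2) is used. By the Markov property, this has probability at most $(m+1)\delta$.

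Fix a good $h$. By (G1) and (G5), the event $\{\Pi_z = h\}$ and the values of $X$ on $W$ are independent of the noise outside $W$. By (G2), the values on $\Delta(z,H)\setminus W$ are computed from that noise and from the values $\xi$ on $D_0$. So on $\{\Pi_z = h\}$, the conditional mean of $\phi(O_z,Y_z,S_z)$ given $X|_W$ has the form $\psi(O_z,\xi)$, with $0 \le \psi \le 1$.

An accepted replica is continued from its values on $D_0$ by the same rule. Let $\nu_h$ be the law of these values given acceptance, and define
\begin{equation*}
e_h = \EE\left[1_{\{\Pi_z = h\}}\left(\psi(O_z,\xi) - \int\psi(O_z,\cdot)\,d\nu_h\right)\right].
\end{equation*}
Step 2 will show that an attempt is accepted with probability $\alpha_h \ge 1-p/2$, so all $m$ attempts fail with probability at most $\delta$. It therefore suffices to prove that $\sum_h|e_h| \le C\delta$, the sum being over good $h$.

\vskip5pt
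\emph{Step 2: Two independent processes.} Let $X^1$ have the same initial state and noise as $X$, but be confined on $D_{m+1}$. Let $X^2$ be an independent attempt of the Dephasing Step. Let $G_h$ be the event that $z$ has past $h$ in the exploration of $X^1$. By (G5),
\begin{equation}\label{same}
\{\Pi_z = h\} = G_h\cap\{X^1\text{ has no rejection}\},
\end{equation}
and $X^1 = X$ on this event. Neither $h$ nor $X^1$ has jumps in $D_{m+1}$, so $G_h$ is determined by the values of $X^1$ on $W\setminus D_{m+1}$.

The process $X^1$ depends on $h$ only through the set $D_{m+1}$. This set is determined by $H$ and the heights $r_{z'}$ of the earlier nodes with $|z'-z| \le \rho$. There are at most $C$ such nodes, and each height is a multiple of $b$ in $[0,H_0]$. So $D_{m+1}$ takes at most $C$ values. For each value, the corresponding events $G_h$ are disjoint. Hence
\begin{equation}\label{sumG}
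\sum_h\PP(G_h) \le C.
\end{equation}

The \emph{data} of a process at a point are its value and the indicator of a rejection there. For $0 \le k \le m$, let ${\mathcal G}_k$ be generated by $X_0$ and the noise of both processes outside the cylinder
\begin{equation*}
B(v,4R_k)\times(t-2R_k,\infty).
\end{equation*}
Two facts are needed.
\begin{itemize}
\item[(a)] The data of both processes on $W\setminus D_{k+1}$ are ${\mathcal G}_k$-measurable. In particular, $G_h \in {\mathcal G}_k$.
\item[(b)] On $G_h$, conditionally on ${\mathcal G}_k$, the data of $X^1$ and of $X^2$ on $D_k$ are independent, and their laws are within $\delta$. Each contains a rejection with probability at most $p/2$.
\end{itemize}

For (a), let $(u,s) \in W$ have an ancestor in the cylinder. Then $s > t-2R_k$ and, by (G3),
\begin{equation*}
|u-v| < 6R_k + (s-t) < 6R_k + |u-v|/2.
\end{equation*}
So $|u-v| < 12R_k$ and $s-t < 6R_k$, which means $(u,s) \in D_{k+1}$.

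For (b), the ancestors of $D_k$ after time $t-2R_k$ all lie in the cylinder and, by (G1), in $D_{m+1}$. Both processes are confined there. Given ${\mathcal G}_k$, their data on $D_k$ are thus those of two independent confined chains, started at time $t-2R_k$ from known configurations. On $G_h$, both configurations have labels $\sigma$ on $B(v,5R_k)$. Apply~\eqref{forget} with $s = R_k-1$ and $U = B(v,3R_k+1)$. The values on $U$ at time $t-R_k-1$, together with later noise, determine the data on $D_k$. So the two laws are within $\delta$. The bound on rejections is Lemma~\ref{stable}. That lemma, applied in the same way to $X^2$ alone with $k = m$, also gives $\alpha_h \ge 1-p/2$.

\vskip5pt
\emph{Step 3: Cancellation.} Put $D_{-1} = \emptyset$. For $0 \le k \le m$, let $I_k$ be the indicator that neither process has a rejection in $D_k\setminus D_{k-1}$, and let $J_k = 1-I_k$. Let $\Gamma$ be the indicator that $G_h$ holds and $X^1$ has no rejection in $D_{m+1}\setminus D_m$. Let $\xi^1$ and $\xi^2$ be the values of the two processes on $D_0$. Let $O^1$ consist of $h$ and the values of $X^1$ on $W\setminus\Bx(z,\Lambda H_0)$, and set
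\begin{equation*}
\Psi = \psi(O^1,\xi^1) - \psi(O^1,\xi^2).
\end{equation*}
By~\eqref{same} and independence,
\begin{equation}\label{double}
\alpha_he_h = \EE\left[\Gamma\,I_0I_1\cdots I_m\,\Psi\right].
\end{equation}
Substituting $I_k = 1-J_k$ for $k = 1,2,\ldots$ in turn gives the identity
\begin{equation*}
I_1\cdots I_m = \sum_{k=1}^m(-1)^{k-1}J_1\cdots J_{k-1}\,I_{k+1}\cdots I_m + (-1)^mJ_1\cdots J_m.
\end{equation*}
Insert this in~\eqref{double}. The $k$th term of the sum places no condition on $D_k\setminus D_{k-1}$. Condition it on ${\mathcal G}_{k-1}$. By (a), this fixes $\Gamma$, $O^1$ and $I_{k+1},\ldots,I_m$. The remaining factor $I_0J_1\cdots J_{k-1}\Psi$ is a function of the two sets of data on $D_{k-1}$. It is bounded by $1$, and it changes sign when the two sets are exchanged. Its mean would be zero if they had the same law. By (b), its conditional mean is at most $2\delta$ in absolute value on $G_h$. So the $k$th term contributes at most $2\delta\,\PP(G_h)$.

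The last term contributes at most $\EE[1_{G_h}J_1J_3\cdots J_{m-1}]$. Condition on ${\mathcal G}_1$. By (a), all factors but $J_1$ are fixed, and by (b), the conditional mean of $J_1$ is at most $p$ on $G_h$. Repeating this with ${\mathcal G}_3,\ldots,{\mathcal G}_{m-1}$ gives the bound $p^{m/2}\PP(G_h) \le \delta\,\PP(G_h)$.

Since $\alpha_h \ge 1/2$, it follows that $|e_h| \le 2(2m+1)\delta\,\PP(G_h)$. Now sum over $h$ and use~\eqref{sumG}.
\end{proof}

\subsection{Convergence of the Parallel Step}

A \emph{stage} is a pair consisting of a row and a color. There are at most $CT$ stages. Let $n(z)$ be the number of stages after that of $z$, and let $Z$ be the set of nodes $z = (v,t)$ with $v$ within distance $\rho(1+n(z))$ of $A$. Then
\begin{equation}\label{sizeZ}
|Z| \le C|A|T^{d+1}, \qquad\text{so that}\qquad |Z|\delta \le C\eps^{3K}.
\end{equation}
The set $Z$ contains every node which can list a jump or report a value over $A$. Distinct nodes in the same stage are more than $\rho$ apart. So by (G4), the local step at a node of $Z$ reads only records of nodes in $Z$.

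The \emph{sequential algorithm} performs the Initial Step and then runs Algorithm~\ref{local} once at each remaining node, in the order $\prec$. It uses the same random numbers as Algorithm~\ref{global}.

\begin{lemma}\label{sweeps}
Except with probability $|Z|\delta$, Algorithm~\ref{global} and the sequential algorithm give the same record and contribution at every node of $Z$.
\end{lemma}

\begin{proof}
First, from any fixed input, a local step returns a record which is not blank with probability at most $Cb^{d+1}\eps$. This holds even for the incorrect inputs which occur in early sweeps. Indeed, such a record requires an accepted attempt with a jump at some point $(u,s) \in L_0 \subset \Bx(z,4b)$. An accepted attempt has no rejection in $\Bx(z,4b+\tau)$. So the true chain, started from the attempt's configuration at time $s-\tau$ with the same noise, also jumps at $(u,s)$. By Assumption~\ref{rare}, this has probability at most $\eps$ for each point and each attempt.

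Consider one Parallel Step. Let $y_z^i$ be the record of $z$ after sweep $i$, with $y_z^0$ blank. For $i \ge 2$, a record can change in sweep $i$ only if one of its inputs changed in sweep $i-1$. So if $y_z^m \ne y_z^{m-1}$, there are nodes $z_1 \prec \cdots \prec z_m = z$ in the current rows, with consecutive spatial distances at most $\rho$, such that
\begin{equation}\label{change}
y_{z_i}^i \ne y_{z_i}^{i-1}, \qquad 1 \le i \le m.
\end{equation}
There are at most $(CN)^{m-1}$ such sequences ending at $z$. Fix one. Condition on the Initial Step and on the random numbers of all nodes before $z_i$. This determines the first $i-1$ events in~\eqref{change}, and the input of $z_i$ in every sweep. The $i$th event requires one of two records of $z_i$ not to be blank, so its conditional probability is at most $Cb^{d+1}\eps$. By~\eqref{small},
\begin{equation*}
\PP\left(y_z^m \ne y_z^{m-1}\right) \le (CNb^{d+1}\eps)^m \le \delta.
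\end{equation*}
Thus, except with probability $|Z|\delta$, no record in $Z$ changes in its last sweep. In that case every node of $Z$ obtained its final output from the final records of earlier nodes. Induction along $\prec$ shows that these outputs are those of the sequential algorithm.
\end{proof}

\subsection{Proof of main result}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) The Initial Step takes time $t_*+H_0 \le Cb$. In a sweep, assign one processor per site to each row. Within a row, each site belongs to at most $C$ attempts, and each attempt lasts at most $Cb$ steps. So a sweep takes time at most $Cb$. There are at most $T/b+1$ rows, and hence at most $m(T/(bN)+2)$ sweeps.

\vskip5pt
(ii) Let $Y$ consist of the labels up to time $b$ and the records of the nodes in $Z$, in the exploration of $X$. Let $\tilde Y$ be the same for the sequential algorithm. The parts coming from the Initial Step have the same law. Each later coordinate of $\tilde Y$ is drawn from the record marginal of $\kappa_z$, which depends only on earlier coordinates.

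Fix an event $F$ for these sequences. For $z \in Z$ with $t > t_*$, let $\phi_z$ be the probability of $F$ when the coordinates up to and including $z$ are given and the rest are drawn sequentially. Then $\PP(Y \in F)-\PP(\tilde Y \in F)$ is a telescoping sum over $z$ of the differences in Lemma~\ref{key}, with $\phi = \phi_z$. Hence
\begin{equation}\label{tv}
\|\PP(Y \in \cdot)-\PP(\tilde Y \in \cdot)\| \le C|Z|\delta.
\end{equation}
The labels of $X$ on $A\times[0,T]$ are the labels recorded in $Y$. So (ii) follows from~\eqref{tv}, Lemma~\ref{sweeps} and~\eqref{sizeZ}, if $\eps_0$ is small.

\vskip5pt
(iii) Sums below are over nodes $z \in Z$ with $t > t_*$. Let $a_z$ be the number of points of $A\times[1,T]$ in $\Bx(z,6H_0)$. Every contribution of $z$ lies in $[0,a_z]$, and
\begin{equation}\label{az}
a_z \le Cb^{d+1}, \qquad \sum_za_z \le C|A|T.
\end{equation}
Let $g_z$ be the mean contribution under $\kappa_z$, which is a function of the earlier records. Set $g = (|A|T)^{-1}\sum_zg_z$. Write $\tilde S_z$ and $\tilde f_A$ for the contributions and the estimate of the sequential algorithm. By~\eqref{az}, $g$, $\tilde f_A$ and $\hat f_A$ are bounded by $C$.

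The exploration reports each point of $A\times[1,T]$ exactly once. Therefore
\begin{equation*}
f_A - g(Y) = \frac{1}{|A|T}\Big(S_* + \sum_zM_z\Big), \qquad M_z := S_z-g_z(Y),
\end{equation*}
where $S_* \in [0,Cb|A|]$ is the sum reported in the Initial Step. The same identity holds for $\tilde f_A-g(\tilde Y)$, with an initial term of the same law, and with the martingale differences $\tilde M_z = \tilde S_z-g_z(\tilde Y)$ in place of $M_z$.

Lemma~\ref{key} gives $|\EE M_z| \le C\delta a_z$. Together with~\eqref{tv} and Lemma~\ref{sweeps}, this shows that $|\EE\hat f_A-\EE f_A| \le C|Z|\delta \le \eps^K$.

If $z' \prec z$ and $|z'-z| > \rho$, the points reported by $z'$ lie in $W_z\setminus\Bx(z,\Lambda H_0)$. Then $M_{z'}$ is a function of $O_z$, and Lemma~\ref{key} gives
\begin{equation*}
|\EE[M_{z'}M_z]| \le C\delta\,a_{z'}a_z.
\end{equation*}
For the other pairs use $|M_{z'}M_z| \le (a_{z'}^2+a_z^2)/2$. Each node has at most $C$ nodes within distance $\rho$, so by~\eqref{az},
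\begin{equation*}
\|f_A-g(Y)\|_{L^2} \le C\left(\frac bT + \sqrt{\frac{b^{d+1}}{|A|T}} + \sqrt\delta\right).
\end{equation*}
The same bound holds for $\tilde f_A-g(\tilde Y)$, since the $\tilde M_z$ are orthogonal. By Lemma~\ref{sweeps}, $\|\hat f_A-\tilde f_A\|_{L^2} \le C\sqrt{|Z|\delta}$. Finally, an optimal coupling in~\eqref{tv} gives
\begin{equation*}
\|g(\tilde Y)-a\|_{L^2} \le \|g(Y)-a\|_{L^2} + C\sqrt{|Z|\delta}.
\end{equation*}
By~\eqref{sizeZ}, $\sqrt{|Z|\delta} \le C\eps^{3K/2}$. The triangle inequality now gives (iii) for small $\eps_0$.
\end{proof}

\end{document}
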